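\documentclass[aps,pra,groupedaddress]{revtex4}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{\vert#1\rangle}
\newcommand{\bra}[1]{\langle#1\vert}
\newcommand{\Lab}{{\cal L}}
\newcommand{\Alg}{{\cal A}}
\newcommand{\Halt}{{\cal K}}

\begin{document}

\title{Undecidability of convergence for constant step $R\rho R$ iterations\\ in maximum-likelihood quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent We prove that no algorithm can decide whether the $R\rho R$ iteration of quantum state tomography converges. The same holds for the Diluted $R\rho R$ iteration with any constant rational step $t>0$, however small. The result concerns exact arithmetic, the maximally mixed initial state, and a fixed, very large dimension that depends on $t$. The measurements are tomographically complete, with algebraic entries, and the data are noiseless. Convergence is also undecidable for a single data set when the positive definite initial state is the input. As a consequence, no computable function of the input bounds the number of iterations needed by the runs that do converge.\\
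\\
\noindent PACS number(s): 03.65.Wj
\end{abstract}
\maketitle

\section{Introduction}

Maximum likelihood estimation turns the counts of a tomographic experiment into a density matrix by maximizing a concave function over the state space \cite{hradil1997}. A popular way to do this is the $R\rho R$ algorithm \cite{hradil2004,lvovsky2004}, which needs only matrix products and keeps every iterate physical. It is very reliable in practice, and it has long been asked on which data it converges.

\v{R}eh\'a\v{c}ek, Hradil, Knill and Lvovsky \cite{rehacek2007} found an incomplete qubit measurement on which the algorithm cycles. They introduced the Diluted $R\rho R$ iteration, whose step $t>0$ gives back the original algorithm as $t\to\infty$. They left open the problem of characterizing the situations in which the original iteration overshoots and dilution becomes necessary. They also remarked that a constant step might lead to limit sets more complicated than cycles.

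Gon\c{c}alves, Gomes-Ruggiero and Lavor \cite{ggl2014} replaced the choice of $t$ by an Armijo line search, in order to guarantee that all limit points are fixed points. Oberender \cite{oberender2025} later showed that fixed points of deficient rank need not be maximizers. Against the practice of running a constant step and restarting with a smaller one if the run fails, \cite{ggl2014} objected that one does not know which step will work for a given data set.

We show that this knowledge cannot be had in general. Fix a rational $t>0$, or $t=\infty$. We construct a family of tomography problems on which the iteration with constant step $t$, started at the maximally mixed state and run in exact arithmetic, simulates a universal computer. If the computation halts, the iterates converge to the maximum likelihood estimate. Otherwise they do not converge, and they stay far from the estimate forever. The dimension, the frequencies and the true state are the same for the whole family. The measurements are tomographically complete and have algebraic entries, and the frequencies are the exact probabilities of the true state.

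Hence there is no effective characterization of the data on which the $R\rho R$ algorithm converges, and no computable waiting time after which a run can be declared to have failed. The dimension is very large and the measurements are designed for the purpose, so nothing is claimed about typical experiments. The difficulty belongs to the iteration and not to the estimation problem: the averaged iterates of a different multiplicative method have likelihood error at most $(\log d)/k$ after $k$ steps in dimension $d$ \cite{lin2021}.

Undecidability is known for piecewise affine maps \cite{moore1990} and for systems with piecewise constant derivatives \cite{amp1995}. For learning algorithms, the closest results we know are the Turing completeness of continuous-time replicator dynamics in matrix games \cite{afp2022} and the simulation of polynomial-space computations by online gradient descent \cite{crw2018}. In those settings one may design a game or a sequence of training examples. Here there is one strictly concave objective, every step is taken along its gradient, and in the halting case the maximizer must actually be found. We borrow three ideas: computing with piecewise linear paths \cite{amp1995}, reversible counter machines \cite{morita1996}, and the piecewise linear description of replicator dynamics near heteroclinic cycles \cite{gh1995}.

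Section \ref{iter} fixes the notation and describes the mechanism. Section \ref{machines} encodes a counter machine by a piecewise linear path. Section \ref{main} makes the iteration follow this path and ends with the main result, Theorem \ref{mainteo}. Section \ref{examples} illustrates the theorem, and Section \ref{final} discusses its limits.

\section{Constant step $R\rho R$ iterations}\label{iter}

A \emph{data set} consists of a POVM $\{E_i\}$ on $\Cx^d$ and frequencies $f_i\ge0$ that sum to one. The log-likelihood and its gradient are
$$
F(\rho)=\sum_i f_i\log\tr(E_i\rho),\qquad R(\rho)=\sum_i\frac{f_i}{\tr(E_i\rho)}E_i,
$$
with sums over the observed outcomes, those with $f_i>0$. The data set is \emph{complete} if the observed effects span the Hermitian matrices. It is \emph{noiseless for $\sigma$} if $f_i=\tr(E_i\sigma)$ for all $i$. When both hold, Gibbs' inequality shows that $\sigma$ is the only density matrix that maximizes $F$.

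Put $\bar t=t/(1+t)$, with $\bar t=1$ for $t=\infty$. The iteration with constant step $t$ is
\begin{equation}\label{diluted}
\rho^{k+1}={\cal N}\left[(1-\bar t)I+\bar tR(\rho^k)\right]\rho^k\left[(1-\bar t)I+\bar tR(\rho^k)\right],
\end{equation}
where ${\cal N}$ restores the unit trace. The case $t=\infty$ is the $R\rho R$ algorithm. For complete data, positive definiteness is preserved. If the data, the step and $\rho^0$ are algebraic, each iterate can be computed exactly.

Our construction rests on the following mechanism. An effect whose probability in a nearly pure state is tiny has a huge coefficient in $R$, and it can send the state to a nearly orthogonal one. We arrange fourteen such moves in a stable cycle, which serves as a clock. Many copies of the clock run in orthogonal blocks. The logarithms of the weights of these blocks can take arbitrarily large values, and they serve as memory. The maximizer lies in a further subspace, whose weight decays until the block that represents the halting state becomes the heaviest.

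\section{Counter machines and piecewise linear paths}\label{machines}

A counter machine has finitely many states, counters $n_1,\dots,n_\nu\ge0$, and finitely many instructions. An instruction leads from a source state to a target state. It either adds $-1$, $0$ or $1$ to a counter, or is a test of a counter. A $\mathsf Z$-test can be executed only if the counter is less than $1$, and a $\mathsf P$-test or a decrement only if it is at least $1$. A \emph{sink} is a state that is the source of no instruction.

\begin{defi}
A machine is deterministic if any two distinct instructions with the same source are the $\mathsf Z$-test and the $\mathsf P$-test of one counter. It is reversible if the same holds for any two distinct instructions with the same target.
\end{defi}

Let $\Halt\subset\{1,2,\dots\}$ be the halting set. There is a deterministic machine which, started in a state $q_0$ with counters $(n,0,\dots,0)$, reaches a state $q_f$ exactly when $n\in\Halt$ \cite{minsky1967}. Morita \cite{morita1996} proved that every deterministic machine is simulated by a deterministic reversible one with two more counters, initially zero, which reaches $q_f$ on the same inputs. So we may take this machine to be reversible.

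To keep the dimension fixed, we shall pass the input through a parameter $\lambda\in[1,4]$. We therefore also allow instructions that add $\log_4\lambda$ to a counter. A run is \emph{admissible} if every tested value lies in $[0,1/4]\cup[1,\infty)$.

\begin{lema}\label{machine}
There is a deterministic reversible machine, with states $q_*,q_0,q_f$ and with instructions that depend on $\lambda$ only through the amount $\log_4\lambda$, such that:

(a) No instruction is a loop, and any two states are joined by at most one instruction. Every run is infinite or ends in a sink. The state $q_f$ is a sink, while $q_*$ and $q_0$ are not.

(b) The run from $q_0$ with counters $(n,0,\dots,0)$ is admissible, and it reaches $q_f$ if and only if $n\in\Halt$.

(c) From $n$ one can compute a rational $\lambda_n\in[1,4]$ such that, for $\lambda=\lambda_n$, the run from $q_*$ with zero counters is admissible, and it reaches $q_f$ if and only if $n\in\Halt$.
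\end{lema}

\begin{proof}
Take the reversible machine above, delete any instruction with source $q_f$, and add counters $\mathsf a,\mathsf b,\mathsf c,\mathsf g$. From $q_*$, run the program
\begin{quote}
$\mathsf a\leftarrow\mathsf a+1$;\\
repeat$[n_1]$\\
\hspace*{1.5em} repeat$[\mathsf b]$ \ $\mathsf a\leftarrow\mathsf a-1$; \ $\mathsf b\leftarrow\mathsf b+8$; \ $\mathsf c\leftarrow\mathsf c+\log_4\lambda$ \ until $\mathsf a=0$;\\
\hspace*{1.5em} repeat$[\mathsf a]$ \ $\mathsf b\leftarrow\mathsf b-1$; \ $\mathsf a\leftarrow\mathsf a+1$ \ until $\mathsf b=0$;\\
\hspace*{1.5em} $n_1\leftarrow n_1+1$\\
until $\mathsf c\ge1$.
\end{quote}
The head of each loop is entered through a $\mathsf Z$-test of the bracketed counter and re-entered through its $\mathsf P$-test, so the program is reversible. Let it pass to $q_0$ through a $\mathsf Z$-test of $\mathsf g$. Redirect the old instructions with target $q_0$ to a new state, which leads to $q_0$ through an increment and a $\mathsf P$-test of $\mathsf g$. The whole machine is now reversible.

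After $j$ rounds of the outer loop, $n_1=j$ and $\mathsf c=N_j\log_4\lambda$, where $N_j=(8^j-1)/7$. Choose a rational $\lambda_n\le4$ with $4\le\lambda_n^{N_n}\le16$. Then $\mathsf c\le1/4$ for $j<n$, and $\mathsf c\ge1$ for $j=n$. This gives (b) and (c).

For (a), replace each instruction by three consecutive ones. A test is repeated three times. An addition is preceded by two additions of zero, except that before a decrement the first of them is replaced by the $\mathsf P$-test of that counter. Finally, whenever a test is the only instruction with its source, add the opposite test, leading to a new sink. Determinism, reversibility, (b) and (c) are preserved.
\end{proof}

We fix this machine. A vector $z=(z_0,\dots,z_\nu)$ with $z_0>0$ is \emph{compatible} with the counters if
$$
1/1.1\le z_i/(4^{n_i}z_0)\le1.1\qquad(1\le i\le\nu).
$$
Write $|z|=z_0+\dots+z_\nu$. If the instruction $e$ adds $\delta$ to counter $i$, let $M_e$ be the diagonal matrix that multiplies $z_i$ by $4^\delta$. For a test, let $M_e=I$. Define
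$$
\ell_e(z)=\begin{cases}z_i&\text{if $e$ is the $\mathsf Z$-test of counter $i$},\\ 2z_0&\text{if $e$ is a $\mathsf P$-test},\\ z_0&\text{otherwise.}\end{cases}
$$
For each $e$, fix an ordering $i_0,\dots,i_\nu$ of the coordinates in which the one appearing in $\ell_e$ comes last.

The set $\Lab$ of \emph{labels} consists of the states and the pairs $(e,j)$ with $0\le j\le\nu$. An instruction $e$ from $q$ to $q'$ gives the \emph{arcs}
$$
q\to(e,0)\to(e,1)\to\dots\to(e,\nu)\to q'.
$$
For each state $q$, define a linear map $\Phi_q:\R^{\nu+1}\to\R^\Lab$ and a vector $w_q\in\R^\Lab$ by the table
$$
\begin{array}{l|c|c}
\text{label } r&(\Phi_qz)_r&w_q(r)\\ \hline
q&0&0\\
(e,0),\ e\text{ with source }q&\ell_e(z)&-1\\
(e,j),\ j>0,\ e\text{ with source }q&\sum_{l<j}z_{i_l}&0\\
(e,\nu),\ e\text{ with target }q&\ell_e(z)&1\\
(e,j),\ j<\nu,\ e\text{ with target }q&\sum_{l>j}z_{i_l}&0\\
\text{any other label}&|z|&0
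\end{array}
$$
For $e$ from $q$ to $q'$, put
$$
A_ez=\Phi_qz+\ell_e(z)w_q,\qquad A'_ez=\Phi_{q'}z-\ell_e(z)w_{q'}.
$$
The entries of $A_e$ have modulus at most $4$, and its absolute row sums are at most $\nu+4$. Let $\Gamma=4\nu+18$ and $B=4\Gamma$.

Each label $s$ receives a velocity $v_s\in\R^\Lab$. The vector $v_{(e,j)}$ is column $i_j$ of $BA'_eM_e-A_e$. If $q$ is not a sink, $v_q=w_q$. If $q$ is a sink, $v_q(q)=0$ and $v_q(r)=1$ for $r\ne q$. The velocities are bounded uniformly in $\lambda$, and they are rational when $\lambda$ is.

\begin{lema}\label{path}
(a) We have $v_s(s)=0$ for every $s$. For every arc $s\to s'$, $v_s(s')=-1$ and $v_{s'}(s)\ge1$.

(b) Let $e$, from $q$ to $q'$, be executed in an admissible run. Let $z$ be compatible with the counters before $e$, and put $z'=BM_ez$. The path that starts at $A_ez$ and moves with velocity $v_{(e,j)}$ for a time $z_{i_j}$, for $j=0,\dots,\nu$, arrives at $A'_ez'$. If there is a next instruction $e^+$, moving further with velocity $v_{q'}$ for a time $\ell_e(z')+\ell_{e^+}(z')$ leads to $A_{e^+}z'$.

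(c) The corners of this path, endpoints included, correspond in order to the arcs $q\to(e,0)\to\dots\to q'\to(e^+,0)$. At each corner the two components of the arc vanish, and all other components are at least $z_0/3$.
\end{lema}

\begin{proof}
Row $(e,j)$ of $A_e$ is $\sum_{l<j}z_{i_l}$, and that of $A'_e$ is $\sum_{l>j}z_{i_l}$. Rows $q,q'$ are $0,|z|$ in $A_e$ and $|z|,0$ in $A'_e$. Together with the definitions, this gives (a), (b) and the vanishing components in (c).

Every coordinate of $z$ is at least $0.9z_0$. Each remaining component of $A_ez$ is a nonempty sum of coordinates, with one possible exception. If $e$ is a test and $e'$ is the opposite test with the same source, component $(e',0)$ equals $\ell_{e'}(z)-\ell_e(z)$. By admissibility it is at least $(2-1.1\sqrt2)z_0>z_0/3$. The same argument applies to $A_{e^+}z'$ and, by reversibility, to $A'_ez'$.

The other corners are $A_e(z-\bar z)+BA'_eM_e\bar z$, where $\bar z$ agrees with $z$ in the coordinates $i_0,\dots,i_{j-1}$ and vanishes elsewhere, for some $1\le j\le\nu$. For the labels of $e$, the bound follows from the rows listed above. For any other label $r$, Lemma \ref{machine}(a) shows that row $r$ of $A_e$ or of $A'_e$ is $|z|$. If this holds for $A'_e$, the component is at least $(A_ez)_r+(B/4-4)|\bar z|\ge|\bar z|$. If it holds for $A_e$, the component is at least $|z-\bar z|$, because negative entries of $A'_e$ occur only in column $i_\nu$, and $\bar z_{i_\nu}=0$.
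\end{proof}

\section{Undecidability of convergence}\label{main}

Fix a rational $t>0$, or $t=\infty$. We first define the measurement and identify its maximizer. We then analyze the clock, and show that the weights of the blocks follow the paths of Lemma \ref{path}.

The construction uses rational parameters, chosen in the order
$$
b_*,\quad\tau,\quad\theta,\quad(\zeta,\gamma_0),\quad\gamma_1,\quad S_0,\quad Z,\quad\tau',\quad J.
$$
Here $Z$ is a matrix, and $S_0$ and $J$ are sufficiently large integers. The others are positive numbers, sufficiently small in terms of the preceding ones. None of them depends on $\lambda$. There are also real parameters $b=(b_{sr})_{s,r\in\Lab}$ in the box
\begin{equation}\label{box}
b^0_{sr}/2\le b_{sr}\le2b^0_{sr},\qquad b^0_{sr}=b_*2^{-v_s(r)}.
\end{equation}
We take $b_*$ so small that $\sum_sb_{sr}\le1/2$ in this box. All estimates are uniform in $\lambda$ and $b$.

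\medskip\noindent{\bf The measurement.} The Hilbert space is
$$
\Cx^d=\bigoplus_{r\in\Lab}\left(\Cx^{14}\otimes\Cx^{14}\right)\ \oplus\ \Cx^{14}\ \oplus\ \Cx^J.
$$
We call the summands the \emph{blocks}, the \emph{target} and the \emph{padding}. The \emph{mass} of a subspace in a state is the trace of the state on it. Let $\sigma$ be the maximally mixed state of the target.

A block has the basis $\ket{l,j}$, with \emph{layer} $l$ and \emph{colour} $j$ in $\{0,\dots,13\}$. The target has the basis $\ket j$. The shift $U$ sends $\ket{l,j}$ to $\ket{l+1,j+1}$ and $\ket j$ to $\ket{j+1}$, modulo $14$, and fixes the padding. Let $\Alg$ be the space of direct sums of a real symmetric matrix on each block, a real diagonal matrix on the target, and a real scalar on the padding.

Put $\chi_l=14^{-1/2}\sum_j\ket{l,j}$ and $\chi=\chi_0$. For $1\le\alpha\le2$ and $|\beta|\le1/2$, define on a block
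$$
Q(\alpha,\beta)=\sum_{l,j}c_{lj}\ket{l,j}\bra{l,j}+\beta\theta^{11}\left(\chi_1\chi_0^T+\chi_0\chi_1^T\right),\qquad
c_{lj}=\begin{cases}1&l=1,\\ \theta^9&l\ge2,\ j=0,\\ \alpha\theta^{22}&\text{otherwise.}\end{cases}
$$
As a quadratic form, the second term is bounded in modulus by half of the first. Hence $\frac12\theta^{22}I\preceq Q(\alpha,\beta)\preceq2I$.

For $s,r\in\Lab$ and one additional index $*$, let
$$
\alpha_{sr}=1+\delta_{sr},\quad\beta_{sr}=-b_{sr},\qquad\alpha_{*r}=1,\quad\beta_{*r}=\sum_sb_{sr}.
$$
Let $c_r=1$ for $r\ne q_f$ and $c_{q_f}=\theta^2$. Define
\begin{align*}
Q_i&=\bigoplus_rQ(\alpha_{ir},\beta_{ir})\ \oplus\ \theta^{-1}\ket0\bra0\ \oplus\ \tfrac12\theta^{22}I\qquad(i\in\Lab\cup\{*\}),\\
V&=\bigoplus_rc_rI\ \oplus\ \theta^{-10}\ket0\bra0\ \oplus\ \theta^2I.
\end{align*}
The \emph{strong effects} are the $P=14(|\Lab|+2)$ shifts $U^aQ_iU^{-a}$ and $U^aVU^{-a}$, for $0\le a\le13$. We require $\tau\le1/(4P^2)$ and $P\tau<\bar t/2$.

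Let $Z\in\Alg$ vanish on the padding, be scalar on the target, and satisfy $Z\succeq I$ off the padding. Let $\Pi_J$ project onto the padding. The \emph{weak effects} are
$$
Z,\qquad U^aZU^{-a}+\Pi_J\quad(1\le a\le13),\qquad I+\varphi\varphi^T,
$$
where $\varphi$ ranges over the basis vectors of the blocks and the sums of two basis vectors of the same block. Let $P'$ be their number. We require $\tau'\sum_{W\text{ weak}}\norm W^2\le\zeta<\bar t/2$.

We study the iteration
\begin{equation}\label{Kiter}
\rho\mapsto\rho'={\cal N}K(\rho)\rho K(\rho),\qquad
K(\rho)=I+\tau\sum_{E\text{ strong}}\frac E{\tr(E\rho)}+\tau'\sum_{W\text{ weak}}\frac W{\tr(W\rho)}.
\end{equation}
It preserves the positive definite states in $\Alg$. Lemma \ref{data} will identify it with \eqref{diluted}.

Call a state \emph{regular} if it is positive definite, lies in $\Alg$, and has no more mass on the padding than on the blocks. On each block, every effect dominates its own value on the padding, so regularity is preserved. At regular states, and at $\sigma$, we have $\tr(W\rho)\ge1/2$. The last term of $K$ then has norm at most $2\zeta$ and derivative $O(\zeta)$, whatever $Z$ and $J$ are. This is what allows $Z$ and $J$ to be chosen after the other constants.

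\begin{lema}\label{exit}
Let $\rho$ be regular. Put $\eta_j=\bra j\rho\ket j$, $\eta=\min_j\eta_j$ and $m=1-\sum_j\eta_j$. Let $m_0$ be the total mass of the blocks other than $q_f$.

(a) If $m_0\le\theta^2m$, then $\eta'\ge\min\{\tau/8,2\eta\}$, and $\eta_j'\ge4\eta_j$ for every $j$ with $\eta_j\le\theta^{12}m$.

(b) If $\eta\ge\tau/8$, the iterates of $\rho$ converge to $\sigma$.

(c) With $\kappa=1+P\tau+P'\tau'$, we have $K(\sigma)\preceq\kappa I$, with equality on the target.
\end{lema}

\begin{proof}
Let $N=\tr(K\rho K)$ and $K_j=\bra jK\ket j$, so that $\eta_j'=\eta_jK_j^2/N$. The norm of a strong effect $E$ is its nonzero entry on the target. Hence $\norm E/\tr(E\rho)\le\min\{1/\eta,\,2\theta^{-23}/m\}$. Since $\tr(E^2\rho)\le\norm E\tr(E\rho)$, the triangle inequality for the Frobenius norm of $K\rho^{1/2}$ gives
\begin{equation}\label{Nbound}
\sqrt N\le2+\tau P\min\left\{1/\eta,\ 2\theta^{-23}/m\right\}^{1/2}.
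\end{equation}
The effect $U^jVU^{-j}$ has probability $\theta^{-10}\eta_j+\pi$, where $\pi=m_0+\theta^2(m-m_0)\in[\theta^2m,1]$.

Suppose first that $\theta^{-10}\eta_j\ge\pi$. Then $K_j\ge1+\tau/(2\eta_j)$, and
$$
\eta_j'\ge\frac{2\tau}N\ge\frac\tau{4+\tau^2P^2/\eta}\ge\min\{\tau/8,2\eta\}.
$$
Suppose next that $\theta^{-10}\eta_j\le\pi$ and $m_0\le\theta^2m$. Then $K_j\ge\tau\theta^{-12}/(4m)$. For small $\theta$, this is at least $2\sqrt N$ by \eqref{Nbound}. This proves (a).

If $\eta\ge\tau/8$, the first case applies to every $j$, so $\eta\ge\tau/8$ at all later steps. Every strong effect then has probability at least $\tau/(8\theta)$. Off the target,
\begin{equation}\label{offtarget}
\norm K\le1+16P\theta+2\zeta<1+\tau/2,
\end{equation}
whereas $K_j\ge1+\tau/2$. So $m\to0$. It follows that $K_j=a_1+a_2/\eta_j+o(1)$, with $a_1=1+P'\tau'$ and $a_2=P\tau/14$. The map $\log\xi\mapsto\log[\xi(a_1+a_2/\xi)^2]$ has derivative $(a_1\xi-a_2)/(a_1\xi+a_2)$, whose modulus is bounded away from $1$ on $[\tau/8,1]$. Thus $\log(\eta_j/\eta_{j'})\to0$ for all $j,j'$, which proves (b).

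At $\sigma$ we have $K_j=a_1+14a_2=\kappa$, and \eqref{offtarget} holds. This proves (c).
\end{proof}

\begin{lema}\label{data}
There is a complete data set, noiseless for $\sigma$, on which \eqref{diluted} coincides with \eqref{Kiter} at all positive definite states in $\Alg$. Its frequencies are rational and independent of $b$. If $b$ is algebraic, its effects have algebraic entries that can be computed from $b$.
\end{lema}

\begin{proof}
Give frequency $\tau/(\bar t\kappa)$ to each strong effect and $\tau'/(\bar t\kappa)$ to each weak effect. The remaining frequency $f_0=1-(\kappa-1)/(\bar t\kappa)$ is positive. Choose a basis of the orthogonal complement $\Alg^\perp$ in the Hermitian matrices, with entries in $\mathbb Q(i)$ and norms less than $1$. Divide $f_0$ equally among the effects $I\pm Y$, with $Y$ in this basis. For $\rho\in\Alg$ these effects contribute $f_0I$ to $R(\rho)$. Therefore
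$$
(1-\bar t)I+\bar tR(\rho)=K(\rho)/\kappa.
$$

The span of the effects contains $I$, $\Alg^\perp$, and the real symmetric matrices on each block. Subtracting block parts from the strong effects, we find in it $\theta^{-1}\ket j\bra j+\frac12\theta^{22}\Pi_J$ and $\theta^{-10}\ket j\bra j+\theta^2\Pi_J$. So it contains $\ket j\bra j$ and $\Pi_J$, and is the whole space of Hermitian matrices.

Finally, replace each effect $E$, of frequency $f_E$, by $f_EE/\tr(E\sigma)$. This does not change $R$. The new effects have probabilities $f_E$ in $\sigma$, and their sum is $R(\sigma)$. By Lemma \ref{exit}(c), $I-R(\sigma)$ is positive semidefinite and has probability zero in $\sigma$. Adding it with frequency zero completes the POVM.
\end{proof}

\medskip\noindent{\bf The clock.} We follow the iterates in a frame that moves with $U$. On a block, let $\Pi$ project onto layer $0$, and let $\Delta$ be diagonal with entries $\theta^{\omega(l,j)}$, where
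$$
\omega(l,j)=\begin{cases}0&l=0,\\21-l&l\ge1,\ j\le l,\\17-l&l\ge1,\ j>l.\end{cases}
$$
Up to a positive factor, write
\begin{equation}\label{coords}
U^{-k}\rho^kU^k=\bigoplus_rx_r\,\Delta X_r\Delta\ \oplus\ \operatorname{diag}(h_0,\dots,h_{13})\ \oplus\ \frac yJI,\qquad\sum_rx_r=1,\quad\tr(\Pi X_r)=1.
\end{equation}
Put $X=(X_r)_r$ and $\gamma=y+\sum_jh_j$. Let ${\cal X}$ be the compact convex set of those $X$ for which every $X_r$ is real and positive semidefinite, with $\tr(\Pi X_r)=1$ and $\norm{X_r-\chi\chi^T}\le1/28$.

Conjugation by $U$ permutes the effects, apart from the values of the shifts of $Z$ on the padding. So, when $y=0$, one step in these coordinates does not depend on $k$. Define
\begin{equation}\label{gdef}
g_r(x)=\sum_{i\in\Lab\cup\{*\}}\frac{\beta_{ir}}{\sum_s\alpha_{is}x_s}=\sum_{s\in\Lab}b_{sr}\frac{x_s}{1+x_s}.
\end{equation}
This function is bounded above and below by positive constants on the closed simplex. In the next two lemmas, the constants implicit in $O(\cdot)$ do not depend on $\theta$.

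\begin{lema}\label{clock}
Let $x$ be in the closed simplex, $X\in{\cal X}$ and $\gamma\le\gamma_0$. One step of \eqref{Kiter} has the form
$$
X_r'=\chi\chi^T+O(\theta),\qquad x_r'=\frac{x_r\mu_r}{\sum_sx_s\mu_s},\qquad\mu_r=\tau^2g_r(x)^2\,\chi^TX_r\chi+O(\theta),
$$
and the derivative of $X'$ with respect to $X$ is $O(\theta)$. Moreover $y'=O(\theta^{22})y$. If $x_{q_f}\le1/2$, then
$$
h'_{13}=O(\theta^{-24})h_0,\qquad h'_{j-1}=O(\theta^2)h_j\quad(1\le j\le13).
$$
For fixed $\theta$, the quantities $X'$, $\log\mu_r$ and the logarithms of the diagonal entries of $K$ on the target are bounded and Lipschitz in $(x,X,h,y)$, uniformly in $Z$, $\tau'$ and $J$.
\end{lema}

\begin{proof}
First let $\gamma=0$ and omit the weak effects. Outside layer $0$ we have $\omega\ge5$, with $\omega\ge8$ on colour $0$ and $\omega\ge16$ on layer $1$. Hence, for $Q=Q(\alpha,\beta)$,
$$
\Delta U^aQU^{-a}\Delta=\begin{cases}\theta^{22}\left(\alpha\Pi+O(\theta)\right)&a=0,\\ \theta^9\left(\ket{0,a}\bra{0,a}+O(\theta)\right)&1\le a\le12,\\ \Pi+O(\theta)&a=13.\end{cases}
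$$
The right side of \eqref{coords} has trace $1+O(\theta)$, and $\bra{0,a}X_r\ket{0,a}\ge1/28$. So, in the moving frame, the reciprocal of the probability of $Q_i$ is
$$
\theta^{-22}\Big(\big(\textstyle\sum_s\alpha_{is}x_s\big)^{-1}+O(\theta)\Big).
$$
This reciprocal is $O(\theta^{-9})$ for the shifts $a=1,\dots,12$ of $Q_i$, and $O(1)$ for $a=13$. For the shifts of $V$ it is $O(\theta^{-2})$, and it is $O(1)$ if $x_{q_f}\le1/2$. Each $O$-term obeys the same bound after differentiation in $X$.

Let $K^{(r)}$ be block $r$ of $K$ in the moving frame, and put $\hat K_r=\theta^{11}\Delta^{-1}U^{-1}K^{(r)}\Delta$. Then
$$
\mu_r=\tr(\Pi\hat K_rX_r\hat K_r^T),\qquad X_r'=\hat K_rX_r\hat K_r^T/\mu_r.
$$
In passing to $\hat K_r$, the entry of $K^{(r)}$ from $\ket{l,j}$ to $\ket{l',j'}$ is multiplied by $\theta$ to the power $11+\omega(l,j)-\omega(l'-1,j'-1)$. The nonzero entries are as follows.
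$$
\begin{array}{l|c|c}
\text{entry of }K^{(r)}&\text{size}&\text{power}\\ \hline
\text{diagonal, }l=0&O(\theta^{-2})&3\\
\text{diagonal, }l=1&O(\theta^{-22})&\ge27\\
\text{diagonal, }l\ge2,\ j=0&O(\theta^{-13})&14\\
\text{diagonal, }l\ge2,\ j\ge1&O(\theta^{-9})&10\\
\text{from layer 1 to layer 0}&O(\theta^{-11})&\ge19\\
\text{between layers }a\text{ and }a+1,\ a\ne0&O(\theta^2)&\ge2\\
\text{from layer 0 to layer 1}&O(\theta^{-11})&11
\end{array}
$$
All rows but the last contribute $O(\theta)$. By \eqref{gdef} and $U^{-1}\chi_1=\chi$, we obtain
$$
\hat K_r=\tau g_r(x)\chi\chi^T+O(\theta),
$$
and the derivative of the remainder in $X$ is also $O(\theta)$. The assertions about $X'$ and $\mu_r$ follow.

In one step, $y$ and $h_j$ are multiplied by $\theta^{22}/\sum_sx_s\mu_s$ times the square of the corresponding entry of $K$, and the index $j$ drops by one. The entry on the padding is $O(1)$. If $x_{q_f}\le1/2$, the entry on the target is $O(\theta^{-23})$ for $j=0$ and $O(\theta^{-10})$ otherwise. This gives the stated factors.

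For fixed $\theta$, all denominators are bounded away from zero on the compact domain. So the maps are smooth there, and the estimates persist when $\gamma_0$ and $\zeta$ are small enough.
\end{proof}

Thus $X\mapsto X'$ maps ${\cal X}$ into itself and contracts distances by at least a factor $2$. Let $X^{(s)}$ be its fixed point when $x_s=1$ and $\gamma=0$. Let $\mu_r^{(s)}$ be the value of $\mu_r$ there.

\begin{lema}\label{tuning}
For each rational $\lambda\in[1,4]$ one can compute an algebraic $b$ in the box \eqref{box}, with $b=b^0+O(\theta)$, such that
$$
\mu_r^{(s)}/\mu_s^{(s)}=4^{-v_s(r)}\qquad\text{for all }r,s\in\Lab.
$$
\end{lema}

\begin{proof}
The map $\Psi_{sr}(b)=(2/\tau)(\mu_r^{(s)})^{1/2}$ is continuous, and $\Psi(b)=b+O(\theta)$ by Lemma \ref{clock}. So $b\mapsto b^0+b-\Psi(b)$ maps the box into itself. By Brouwer's theorem, $\Psi(b)=b^0$ has a solution, and every solution has the required properties. The conditions on $b$ and the $X^{(s)}$ form a system of polynomial equations and inequalities with real algebraic coefficients. By the Tarski--Seidenberg theorem \cite{bpr2006}, such a system, if solvable, has a real algebraic solution, and one can be computed.
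\end{proof}

\medskip\noindent{\bf The weights.} Fix $\theta$, $\zeta$ and $\gamma_0\le\theta^{12}$, and take $b$ from Lemma \ref{tuning}. From now on, constants may depend on $\theta$, $\zeta$ and $\gamma_0$, but not on $\lambda$, the initial state, or the later parameters.

Consider a regular initial state with $\norm{X_r-\chi\chi^T}<\theta$ for all $r$, and with $\gamma<\gamma_1$. By Lemma \ref{clock}, while $x_{q_f}\le1/2$, fourteen steps at least halve $y$ and every $h_j$. For $\gamma_1$ small, we get
\begin{equation}\label{gamma}
\gamma(k)\le2^{-k/14}\gamma_0/2\qquad\text{if }x_{q_f}\le1/2\text{ at all times before }k.
\end{equation}
Define the \emph{deficits} relative to a label $s$, and a distance from the corresponding fixed point, by
$$
L^s_r=\log_4(x_s/x_r),\qquad\delta_s=\max_r\norm{X_r-X_r^{(s)}}+(1-x_s)+\gamma.
$$
There is an integer $C\ge2$ for which the following hold as long as $\gamma\le\gamma_0$.

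\begin{enumerate}
\item[(W1)] Every $L^s_r$ changes by at most $C$ in a step.
\item[(W2)] If $s\to s'$ is an arc and $x_r\le4^{-C}$ for all $r\ne s,s'$, then $\log_4(x_{s'}/x_s)$ increases by at least $1/C$. If $q$ is a sink and $x_r\le4^{-C}$ for all $r\ne q$, then each of these $L^q_r$ increases by at least $1/2$.
\item[(W3)] For every $s$, $\norm{L^s(k+1)-L^s(k)-v_s}_\infty\le C\delta_s(k)$. On every interval of time, $\sum_k\delta_s\le C\left(1+\sum_k(1-x_s+\gamma)\right)$.
\end{enumerate}

To check these, note that $\mu_r=\tau^2g_r(x)^2+O(\theta)$ along the orbit, with a constant independent of $\theta$. This gives (W1). When $b=b^0$ and $x_s+x_{s'}=1$, Lemma \ref{path}(a) and \eqref{gdef} give
$$
g_{s'}-g_s\ge b_*\left(\frac{x_s}{1+x_s}+\frac{x_{s'}}{2(1+x_{s'})}\right)\ge\frac{b_*}4.
$$
When $b=b^0$ and $x_q=1$ for a sink $q$, we have $g_q=2g_r$ for $r\neq q$. So (W2) follows by continuity, $\theta$ being small. The first part of (W3) follows from Lemma \ref{tuning} and the Lipschitz bounds. For the second, sum the inequality
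$$
\norm{X(k+1)-X^{(s)}}\le\tfrac12\norm{X(k)-X^{(s)}}+O(1-x_s(k)+\gamma(k)).
$$

The next lemma says that one segment of a path is followed with an error that does not grow with its length.

\begin{lema}\label{passage}
Let $s^-\to s\to s^+$ be arcs, and let $\Lambda$ exceed a suitable constant. Suppose that $x_{q_f}\le1/2$ before time $k$, and that $L=L^s(k)$ and $T=L_{s^+}$ satisfy
$$
|L_{s^-}|\le C,\qquad\Lambda\le T\le\Lambda^3,\qquad\min\{L_r,\ L_r+Tv_s(r)\}\ge\Lambda\quad(r\ne s^-,s,s^+).
$$
Then there is a first time $k'>k$ with $x_{s^+}\ge x_s$. We have $x_{q_f}\le1/2$ before $k'$, $|L^s_{s^+}(k')|\le C$, and
$$
k'-k=T+O(1),\qquad L^s(k')=L+(k'-k)v_s+O(1),\qquad\sum_{k\le j<k'}\delta_s(j)=O(1).
$$
\end{lema}

\begin{proof}
Let $k''$ be the first time after $k$ at which $L^s_{s^+}\le0$, or $L^s_r<\Lambda/2$ for some $r\ne s^-,s,s^+$. Since $q_f\ne s^-,s$, we have $x_{q_f}\le1/2$ before $k''$. So \eqref{gamma} and (W1)--(W3) apply.

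By (W2), $L^s_{s^-}$ rises by at least $1/C$ whenever $L^s_{s^+}\ge C$, and $L^s_{s^+}$ falls by at least $1/C$ whenever $L^s_{s^-}\ge C$. By (W1), the first condition holds for at least $\Lambda/C-1$ steps. Thus $L^s_{s^-}$ reaches $C$ within $2C^2$ steps, and from then on both deficits move monotonically until $L^s_{s^+}<C$. At that moment $L^s_{s^-}\ge\Lambda/C^2-O(1)$. It therefore stays above $C$ for the next $C^2$ steps, and these suffice to bring $L^s_{s^+}$ to zero or below.

It follows that $k''-k=O(T)$. It also follows, by comparison with geometric series, that the sums of $x_{s^-}$ and $x_{s^+}$ over $[k,k'')$ are $O(1)$. The sum of the remaining weights $x_r$, $r\ne s$, is $O(\Lambda^34^{-\Lambda/2})=O(1)$. By (W3), $\sum\delta_s=O(1)$ and $L^s(k'')=L+(k''-k)v_s+O(1)$.

Since $v_s(s^+)=-1$ and $L^s_{s^+}(k'')\ge-C$, we get $k''-k\le T+O(1)$. By linearity, $L^s_r(k'')\ge\Lambda-O(1)>\Lambda/2$ for $r\ne s^-,s,s^+$. Hence $k''=k'$, and the conclusions follow.
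\end{proof}

Consider a state $q$ of the machine that is not a sink, with integer counters $n_i$ and next instruction $e$. Put
$$
z=S\,(1,4^{n_1},\dots,4^{n_\nu}),\qquad S=S_0\max_i4^{n_i}.
$$
A regular state is \emph{prepared} for this configuration if its coordinates \eqref{coords}, with $k=0$, satisfy
\begin{equation}\label{prepared}
\max_r\norm{X_r-\chi\chi^T}<\theta,\qquad\norm{L^q-A_ez}_\infty<1,\qquad\gamma<\gamma_1,\qquad\max_jh_j<2\min_jh_j.
\end{equation}

\begin{prop}\label{simulation}
Let $\rho^0$ be prepared for a configuration whose run is admissible. If the run reaches $q_f$, then $\rho^k\to\sigma$. Otherwise, for all $k$,
\begin{equation}\label{far}
\norm{\rho^k-\sigma}_1\ge1,\qquad\norm{\rho^{k+1}-\rho^k}_1\ge1.
\end{equation}
\end{prop}

\begin{proof}
\emph{Following the run.} Call the time $k'$ of Lemma \ref{passage} the \emph{switch} from $s$ to $s^+$. At a switch, $L^{s^+}=L^s+O(1)$. We count time $0$ as a switch from $q$ to $(e,0)$.

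Let $C'$ be a large constant, and let $\varepsilon>0$ be a small one. We prove by induction that, if the run executes $e$, from $q$ to $q'$, after $p$ earlier instructions, then there is a corresponding switch from $q$ to $(e,0)$, at which
\begin{equation}\label{induction}
L^q=A_ez+\xi,\qquad{\cal E}:=\norm\xi_\infty+C'\le2^{-p}\varepsilon z_0,\qquad\max_iz_i\le z_0^2,
\end{equation}
with $z$ compatible with the counters. For $S_0$ large, this holds when $p=0$.

Apply Lemma \ref{passage} with $\Lambda=z_0/4$ to $s=(e,0),\dots,(e,\nu)$ in turn. At each of these boundedly many stages, the deficits differ by $O({\cal E})$ from a corner of the path of Lemma \ref{path}. The predicted vector $L+Tv_s$ differs by $O({\cal E})$ from the next corner. The margin $z_0/3$ in Lemma \ref{path}(c) therefore guarantees the hypotheses.

Let $\tilde z_{i_j}$ be the actual duration of stage $j$. At its end, the component of the next label is $O(1)$. By the rows listed in the proof of Lemma \ref{path}, this means that
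$$
\Big|\sum_{l\le j}(z_{i_l}-\tilde z_{i_l})\Big|\le\norm\xi_\infty+O(1).
$$
Hence $\norm{\tilde z-z}_\infty\le2\norm\xi_\infty+O(1)$. Put $z'=BM_e\tilde z$. At the switch to $q'$,
$$
L^{q'}=A_ez+\xi+(BA'_eM_e-A_e)\tilde z+O(1)=A'_ez'+\xi',
$$
where $\xi'=\xi+A_e(z-\tilde z)+O(1)$. Thus $\norm{\xi'}_\infty\le(2\nu+9)\norm\xi_\infty+O(1)$. The factor $B$ does not multiply $\xi$ here.

The ratios $z_i/(4^{n_i}z_0)$ have changed by factors $1+O(2^{-p}\varepsilon)$. They were initially $1$, so for small $\varepsilon$ they stay in $[1/1.1,1.1]$ for all $p$. Thus $z'$ is compatible with the new counters.

If there is a next instruction $e^+$, apply Lemma \ref{passage} once more, with $s=q'$. The duration is $\ell_e(z')+\ell_{e^+}(z')+\xi'_{(e^+,0)}+O(1)$. The resulting deficits are $A_{e^+}z'+\xi''$, with
$$
\norm{\xi''}_\infty\le2\norm{\xi'}_\infty+O(1)\le\Gamma\norm\xi_\infty+C'.
$$
So ${\cal E}$ grows by a factor at most $\Gamma$, while $z_0'\ge Bz_0/2=2\Gamma z_0$. The ratio $\max_iz_i/z_0$ grows by a factor at most $5$. This proves \eqref{induction} for $p+1$.

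Suppose instead that $q'$ is a sink, reached at time $k_1$. All deficits except those of $q'$ and its predecessor $(e,\nu)$ are then large. By (W1) and (W2), the deficit of $(e,\nu)$ exceeds $C$ after $O(1)$ steps. As long as $\gamma\le\gamma_0$, the second part of (W2) then gives
\begin{equation}\label{sink}
L^{q'}_r(k)\ge(k-k_1)/2-O(1)\qquad(r\ne q').
\end{equation}

\emph{Runs that do not reach $q_f$.} Whether the run is infinite or ends in another sink, we have $x_{q_f}\le1/2$ at all times, and \eqref{gamma} always holds. By \eqref{coords}, layer $k$ modulo $14$ of the blocks has mass at least $0.9$ in $\rho^k$. This gives \eqref{far}.

\emph{Runs that reach $q_f$.} Let $k_1\ge S_0/2$ be the time of the switch to $q_f$. The durations of successive instructions are bounded below by a growing geometric sequence, so there have been $O(\log k_1)$ switches. Let $k_2\le\infty$ be the first time with $\gamma>\gamma_0$. Since $\gamma$ grows by at most a constant factor per step, \eqref{gamma} gives $k_2-k_1\ge ck_1$ for a constant $c>0$.

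By \eqref{sink}, the hypothesis of Lemma \ref{exit}(a) holds from time $k_1+O(1)$ until $k_2$. Since $\gamma_0\le\theta^{12}$, each $\eta_j$ is multiplied by at least $4$ at each of these steps. Hence $k_2$ is finite. As $y$ keeps decaying, we also have $\sum_{k<k_2}\gamma(k)=O(1)$. By \eqref{sink} and (W3), the sum of $\delta_{q_f}$ over $[k_1,k_2)$ is $O(1)$.

We next compare the numbers $\eta_j$. Let $\phi_j$ be twice the logarithm of the $j$th entry of $K$ on the target, in the moving frame. At step $k$, the increment of $\log(\eta_j/\eta_{j'})$ is $\phi_{j-k}-\phi_{j'-k}$. Replacing the $\phi$'s by their values at the fixed point of a label $s$ causes an error $O(\delta_s)$. After this replacement, any fourteen consecutive increments sum to zero. So $\log(\eta_j/\eta_{j'})$ changes by $O(1)$ between consecutive switches, and also on $[k_1,k_2]$. At time $k_2$ we have $\sum_jh_j>\gamma_0/2$. Using the last condition of \eqref{prepared}, we conclude that
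$$
\eta(k_2)\ge k_1^{-O(1)}.
$$

At time $k_2$, the ratio of $m_0$ to the mass of block $q_f$ is $O(2^{-ck_1})$, by \eqref{sink}. At any regular state this ratio grows by at most a constant factor per step, because on the blocks every strong effect lies between $\frac12\theta^{22}I$ and $2I$. So the hypothesis of Lemma \ref{exit}(a) holds for at least $c'k_1$ further steps, with $c'>0$ constant, provided that $S_0$ is large. Only $O(\log k_1)$ steps are needed to reach $\eta\ge\tau/8$. Lemma \ref{exit}(b) now gives $\rho^k\to\sigma$.
\end{proof}

It remains to produce a prepared state from the maximally mixed one. This is the purpose of $Z$ and of the padding.

\begin{teo}\label{mainteo}
Let $t>0$ be rational, or let $t=\infty$. There are a dimension $d$, a state $\sigma$ and rational frequencies $\{f_i\}$ with the following properties.

(a) From any integer $n\ge1$ one can compute a POVM with algebraic entries which, with the frequencies $\{f_i\}$, forms a complete data set, noiseless for $\sigma$. The iterates \eqref{diluted} from $\rho^0=I/d$ converge to the maximum likelihood estimate $\sigma$ if $n\in\Halt$. If $n\notin\Halt$, they satisfy \eqref{far} for all $k\ge1$.

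(b) For one fixed data set of this family, one can compute from $n$ a positive definite state $\rho^0$ with rational entries for which the same alternative holds.

In particular, convergence of the iteration with constant step $t$ is undecidable in both settings.
\end{teo}

\begin{proof}
For a configuration with $e$ and $z$ as in \eqref{prepared}, consider the rational matrix
\begin{equation}\label{Zdef}
\tilde Z=\bigoplus_r2^{-(A_ez)_r}\left(\chi\chi^T+\theta^{30}I\right)\ \oplus\ \gamma_1I\ \oplus\ 0.
\end{equation}
Since $\omega\le20$, the state $\tilde Z^2/\tr\tilde Z^2$ has $\norm{X_r-\chi\chi^T}<\theta$. It also has $L^q=A_ez$, equal values $h_j$, and $\gamma\le14\gamma_1^2<\gamma_1$. So it satisfies the strict inequalities \eqref{prepared}. Every sufficiently close positive definite state in $\Alg$ is prepared.

For (a), take the configuration $q_*$ with zero counters, for which $\tilde Z$ does not depend on $\lambda$. Let $Z$ be a rational multiple of $\tilde Z$ with $Z\succeq I$ off the padding, and then choose $\tau'$. Every strong or weak effect other than $Z$ has a positive value on the padding. Hence, as $J\to\infty$,
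$$
K(I/d)=\frac{\tau'd}{\tr Z}\,Z+O(1)
$$
in operator norm, uniformly in $b$. The square of the first term has trace of order $d^2$, and the rest of $K(I/d)^2$ has trace norm $O(d)$. So $\rho^1=K(I/d)^2/\tr K(I/d)^2$ tends to $Z^2/\tr Z^2$ in trace norm. Fix $J$ so large that $\rho^1$ is prepared for every $b$ and $\lambda$. This fixes $d$, $\sigma$ and the frequencies.

Given $n$, compute $\lambda_n$ by Lemma \ref{machine}(c), then $b$ by Lemma \ref{tuning}, and then the POVM by Lemma \ref{data}. Proposition \ref{simulation}, applied with $\rho^1$ as initial state, proves (a).

For (b), keep the data set obtained for $n=1$. Form \eqref{Zdef} for the configuration $q_0$ with counters $(n,0,\dots,0)$, and let $\rho^0$ be $\tilde Z^2+\gamma_1^2\Pi_J/J$ divided by its trace. This state is rational, positive definite and prepared. Lemma \ref{machine}(b) and Proposition \ref{simulation} complete the proof.
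\end{proof}

\begin{coro}\label{nobound}
In either setting of Theorem \ref{mainteo}, no computable function of the input bounds, on all convergent runs, the first $k\ge1$ with $\norm{\rho^k-\sigma}_1<1$.
\end{coro}

\begin{proof}
Given such a bound, we could compute that many iterates exactly and test the inequality for each. By \eqref{far}, this would decide whether $n\in\Halt$.
\end{proof}

\section{Illustrative examples}\label{examples}

As a first example, let $n$ encode a program that searches for an even number greater than two that is not a sum of two primes. Theorem \ref{mainteo} gives a complete and noiseless data set on which the $R\rho R$ algorithm, started at $I/d$, converges if and only if Goldbach's conjecture is false. A program that searches for a contradiction in ZFC gives another data set. If ZFC is consistent, the algorithm fails to converge on it, and ZFC cannot prove that it fails.

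The second example compares the constant step with the line search of \cite{ggl2014}. Take a run that never halts, and put $w=\tr(R(\rho^k)\rho^{k+1})$ for some $k\ge1$. In the moving frame, $\tr(Q_*\rho)$ is of order $\theta^{22}$ before the step and of order $1$ after it. Hence $w\ge c\,\theta^{-22}$, with $c>0$ independent of $\theta$. By Jensen's inequality,
$$
F(\rho^{k+1})-F(\rho^k)\le\log w,
$$
whereas the Armijo condition with parameter $\gamma_A\in(0,1)$ demands an increase greater than $\gamma_A(w-1)$. If $\theta$ is chosen small in terms of $\gamma_A$, the line search would reject every one of these steps. It can test a single step at little cost, although the outcome of the whole constant step run cannot be predicted.

\section{Final remarks}\label{final}

Convergence of the $R\rho R$ algorithm is undecidable, and no constant rational dilution removes this. The restart strategy discussed in \cite{ggl2014} therefore cannot be based on a test that always tells a failed run from a slow one. The iteration \eqref{diluted} is also normalized gradient ascent on a square factor of $\rho$ \cite{oberender2025}. So the theorem applies to that method as well, on an objective that is strictly concave in $\rho$.

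The construction has three limits. The dimension is very large, the parameters $b$ are tuned exactly, and the memory is stored in eigenvalues far below any fixed numerical precision. We do not know the smallest dimension in which convergence is undecidable. Nor do we know whether it remains undecidable for POVMs with rational entries, or for Pauli measurements with the counts as input.

\end{document}
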